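# An Integral Test for Positivity in Mediation Analysis with Arbitrarily Many Mediators

Claude

*Autonomous unpublished manuscript*

## Abstract

Zheng and van der Laan (2012) showed that the density of a high-dimensional mediator can be replaced by the conditional probability $\pi$ of the exposure given confounders and mediator. When the components of the mediator lie on different causal paths, the weights have one factor per component, and it is unclear how close $\pi$ may come to zero. We study this question for bounded outcomes, in the worst case over the number of mediators and the choice of paths.

For a binary exposure, fix any distribution of $\pi$ with both probabilities positive, and let $q_0,q_1$ be their quantile functions. Uniformly consistent estimation is possible if and only if $\int_0^1\sqrt{q_0(v)q_1(v)}\,dv/v=\infty$. Sufficiency assumes that the weights are known or consistently estimated on the log scale. Necessity holds even if all mediator densities are known.

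For an exposure with $m$ levels, a similar test on the product of the $m$ probabilities is sufficient in the same sense. It is also necessary when their distribution is exchangeable. In particular, finiteness of all moments of $1/\pi$ is not enough, and a nontrivial bound on $E\exp\{\max_a\pi(a)^{-\alpha}\}$ is enough exactly when $\alpha\ge m-1$. With known weights, we also determine the minimax risk under any lower bound on the quantiles of the product, up to factors depending only on $m$.

**KEYWORDS:** natural direct effects, path-specific effects, high-dimensional mediators, positivity, overlap, efficiency bound, minimax risk, martingale inequalities

## 1 Introduction

Mediation analysis asks how much of the effect of an exposure travels through given intermediate variables. The natural direct effect of Robins and Greenland (1992) and Pearl (2001) treats these variables as one block. Path-specific effects (Avin, Shpitser, and Pearl (2005)) let each of them respond to its own exposure level. Such effects arise, for instance, when a mediator and its confounders are measured repeatedly after a point exposure (Zheng and van der Laan (2017), Vansteelandt et al. (2019)). The number of intermediate variables then grows with the length of follow-up.

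The efficient estimator of Tchetgen Tchetgen and Shpitser (2012) for a single block uses the mediator density. Zheng and van der Laan (2012) observed that regressions suffice, one of them being $p(A\mid W,Z)$, the probability of the exposure given covariates and mediator. Their aim was to accommodate a high-dimensional $Z$. Their simulations also show how quickly robust estimators deteriorate near a violation of positivity. Zhou (2022) developed the regression approach for $K$ ordered mediators, assuming that the exposure probabilities are bounded away from zero.

More recently, Ou, He, and Nabi (2026) have treated repeated exposures, assuming a square-integrable efficient score. Chatton, Lefebvre, Schnitzer, and Talbot (2026) have proposed diagnostics for mediational positivity. In this literature $K$ is fixed.

This leaves a basic question. The distribution of $p(A\mid W,Z)$ is a low-dimensional object whatever the dimension of $Z$, and it is the natural thing to inspect when checking positivity. The weight of a path-specific effect, however, is a product of up to $K$ odds. Which distributions of $p(A\mid W,Z)$ guarantee that the effect can be estimated, however large $K$ is?

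We give three results, all for bounded outcomes and for weights that are known or accurately estimated.

- Theorem 1 gives the minimax risk with known weights, and the largest variance of the efficient score, under an arbitrary lower bound on the quantiles of one overlap index. The constants depend only on the number $m$ of exposure levels.
- Theorem 2 answers the question for a binary exposure. It gives a necessary and sufficient integral test that applies to every distribution of $p(A\mid W,Z)$.
- Theorem 3 answers it for any $m$ when that distribution is exchangeable in the levels. The relevant quantity is the *product* of the exposure probabilities, so each additional level tightens the requirement on the smallest one.

Section 2 defines the parameter and states the inequality behind the positive results. Section 3 presents the estimator and the theorems, and section 4 relates them to existing methods. Section 5 applies them to common positivity assumptions, section 6 treats effect contrasts and data fusion, and section 7 concludes. Upper bounds are proved in Appendix A and lower bounds in Appendix B.

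## 2 Path-Specific Means with Many Mediators

### 2.1 Causal Parameter

We observe $n$ independent copies of $O=(W,A,Z_1,\dots,Z_K,Y)\sim P$. The exposure $A$ takes values in $\{0,\dots,m-1\}$, with $m\ge2$, and $Y\in[0,1]$. The covariates $W$ and the ordered mediators $Z_k$ take values in standard Borel spaces. Write $\mathcal F_k=\sigma(W,Z_1,\dots,Z_k)$.

A *path* is a vector $\bar a=(a_1,\dots,a_{K+1})$ of exposure levels. In a structural equation model, set the exposure to $a_k$ in the equation for $Z_k$ and to $a_{K+1}$ in the equation for $Y$. Call the resulting outcome $Y(\bar a)$. The natural direct effect compares $(0,\dots,0,1)$ with $(0,\dots,0,0)$. If mediators alternate with time-varying confounders, the path of interest alternates between two levels.

### 2.2 Identifiability

Let $\pi_k(a)=P(A=a\mid\mathcal F_k)$ and $\pi=\pi_K$. We assume throughout that $\pi(a)>0$ almost surely for every $a$. A distribution of $(W,A,Z_1,\dots,Z_K)$ with this property, for some $K$, is called a *design*.

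Let $P^{\bar a}$ be the law that draws $W$ from its marginal distribution, each $Z_k$ from $P(\cdot\mid\mathcal F_{k-1},A=a_k)$, and $Y$ from $P(\cdot\mid\mathcal F_K,A=a_{K+1})$. With independent structural errors, $EY(\bar a)$ equals
$$\Psi(P)=E^{\bar a}Y$$
(Avin et al. (2005), Zhou (2022)). Our results concern this statistical parameter and do not use the causal assumptions.

### 2.3 The Weights

#### 2.3.1 Weighting formula and efficient score

By Bayes' rule, the density of $P^{\bar a}$ with respect to $P$ on $\mathcal F_k$ is
$$R_k=\prod_{j=1}^k\frac{\pi_j(a_j)}{\pi_{j-1}(a_j)},\qquad R_0=1.$$
Put $H_k=R_{k-1}/\pi_{k-1}(a_k)$ and
$$H=I(A=a_{K+1})H_{K+1}=\frac{I(A=a_{K+1})}{\pi_0(a_1)}\prod_{k=1}^K\frac{\pi_k(a_k)}{\pi_k(a_{k+1})}.\tag{1}$$
Then $EH=1$ and $\Psi(P)=E(HY)$. For the natural direct effect, all but one factor of the product in (1) equal one. For an alternating path, none need do so.

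With $\bar Q_k=E^{\bar a}(Y\mid\mathcal F_k)$ and $\bar Q_{K+1}=Y$, define
$$D^*=\bar Q_0-\Psi(P)+\sum_{k=1}^{K+1}I(A=a_k)H_k(\bar Q_k-\bar Q_{k-1}).$$
This is the nonparametric efficient score of Zhou (2022, theorem 2), stated there for a binary exposure. We use only its formula.

#### 2.3.2 An overlap inequality

For a probability vector $x$ with positive entries, let $\Delta(x)=\prod_a(mx_a)\in(0,1]$. Define the *overlap index* $\xi(x)\in(0,1]$ by
$$\xi\Big(\frac{m-\xi}{m-1}\Big)^{m-1}=\Delta(x).$$
The left side increases from 0 to 1 on $(0,1]$, so $\xi$ is an increasing function of the product of the probabilities. We have
$$\Delta/3\le\xi\le\Delta,\qquad \xi\le m\min_a x_a.\tag{2}$$
The first pair holds because the second factor lies between 1 and $e$. The last follows from the arithmetic–geometric mean inequality. For $m=2$, $\xi=2\min_ax_a$.

A *profile* is a nondecreasing function $\rho:(0,1]\to(0,1]$. Let $\mathcal D_\rho$ be the class of designs such that $P\{\xi(\pi)<\rho(v)\}\le v$ for all $v$. Every design belongs to such a class: take $\rho$ to be the quantile function of $\xi(\pi)$. Define
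$$\omega(u)=\exp\Big\{-\int_u^1\rho(v)\frac{dv}v\Big\},\qquad T(u)=\frac{\omega(u)}u.$$
The function $\omega$ is nondecreasing, $T$ is nonincreasing, and $T(1)=1$.

**Lemma 1. *Mass that a path can place on a rare event.*** *Let $0<u<1$. For every design in $\mathcal D_\rho$, every path and every $S\in\mathcal F_K$ with $P(S)\le u$,*
$$P^{\bar a}(S)\le 2m\,\omega(u).$$
*The supremum of $P^{\bar a}(S)$ over these designs, paths and events is at least $\omega(u)$.*

The bound involves neither $K$ nor the intermediate regressions $\pi_0,\dots,\pi_{K-1}$. An event of probability $1/n$ may well be absent from the sample. Thus $\omega(1/n)$ measures how much of the counterfactual population can go unseen.

## 3 Estimation of Path-Specific Means

### 3.1 Construction of the Estimator

Let $\hat\pi_0,\dots,\hat\pi_K$ be positive fits obtained from independent data, and treat them as fixed. Substituting them in (1) gives $\hat H$. Let $\eta\ge0$ satisfy
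$$E\big[I(A=a_{K+1})\min\{1,\log^2(\hat H/H)\}\big]\le\eta^2.$$
For example, $\eta$ may be the sum of the $L_2$ errors of the logarithms of the $K+1$ fitted factors in (1). Known weights correspond to $\eta=0$. For a truncation level $\tau$, define
$$\hat\psi_\tau=\frac{P_n\{(\hat H\wedge\tau)Y\}}{P_n(\hat H\wedge\tau)},$$
where $P_n$ is the empirical mean and $0/0=1/2$. This estimator lies in $[0,1]$ and uses no mediator density.

### 3.2 Risk and Consistency

To separate positivity from the estimation of nuisance parameters, we allow competing estimators to know the entire design. For a class $\mathcal D$ of designs, let
$$\mathcal R_n(\mathcal D)=\sup_{\text{design in }\mathcal D,\ \bar a}\ \inf_{\hat\psi}\ \sup_{P_Y}E|\hat\psi-\Psi(P)|,$$
where $P_Y$ ranges over conditional laws of $Y\in[0,1]$. The outer supremum includes all $K$. We take $n\ge2$ throughout. Put
$$V(u)=\int_u^1T(v)^2dv,\qquad r(u)=\sqrt{uV(u)}.$$
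For $v\ge u$ we have $\omega(u)/v\le T(v)\le\min\{T(u),1/v\}$. Hence
$$\omega(u)^2/2\le r(u)^2\le2\omega(u)\qquad(u\le1/2).\tag{3}$$

**Theorem 1.** *Let $\rho$ be any profile.*

*(i) If $u=n^{-1}+\eta^2\le1/2$ and $\tau=2mT(u)$, then $E|\hat\psi_\tau-\Psi(P)|\le50m\,r(u)$ for every design in $\mathcal D_\rho$, every path and every $P_Y$.*

*(ii) The minimax risk satisfies*
$$\frac{r(1/n)}{62m}\le\mathcal R_n(\mathcal D_\rho)\le50m\,r(1/n).$$

*(iii) The supremum of $\operatorname{var}D^*$ over designs in $\mathcal D_\rho$, paths and $P_Y$ lies between $V(0)/(16m^2)$ and $10m^3V(0)$.*

Thus the risk over $\mathcal D_\rho$ is $O(n^{-1/2})$ exactly when $V(0)<\infty$. It tends to zero exactly when $\int_0^1\rho(v)\,dv/v=\infty$.

A profile records only part of the distribution of $\pi$. The next two theorems fix that distribution completely. For a probability measure $\nu$ on the open simplex, let $\mathcal D(\nu)$ be the class of designs with $\pi\sim\nu$.

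**Theorem 2.** *Let $m=2$, let $\nu$ be arbitrary, and let $q_a$ be the quantile function of $\pi(a)$ under $\nu$. Then $\mathcal R_n\{\mathcal D(\nu)\}\to0$ if and only if*
$$\int_0^1\sqrt{q_0(v)\,q_1(v)}\ \frac{dv}v=\infty.\tag{4}$$
*If (4) holds and $\eta\to0$, then $\hat\psi_\tau$ with $\tau=(n^{-1}+\eta^2)^{-1/4}$ is consistent uniformly over $\mathcal D(\nu)$, paths and $P_Y$. If (4) fails, the risk stays bounded away from zero even over designs with $K\le4\log_2n+6$.*

**Theorem 3.** *Let $m\ge2$, and let $q_\Pi$ be the quantile function of $\prod_a\pi(a)$ under $\nu$. If*
$$\int_0^1q_\Pi(v)\,\frac{dv}v=\infty,\tag{5}$$
*then $\mathcal R_n\{\mathcal D(\nu)\}\to0$. Suppose that $\nu$ is exchangeable, that is, invariant under permutations of the levels. Then (5) is also necessary. More precisely, with $\omega$ computed from the quantile function of $\xi(\pi)$,*
$$\frac1{62}\,\omega(1/n)^{20^m}\le\mathcal R_n\{\mathcal D(\nu)\}\le71m\,\omega(1/n)^{1/2}.\tag{6}$$

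Randomly permuting the entries of $\pi$ makes its law exchangeable and preserves the law of every symmetric function of $\pi$. So (6) covers any positivity assumption stated through such a function, such as $\min_a\pi(a)$.

The lower bounds are worst-case statements. When a test fails, some designs with that distribution of $\pi$ may still be harmless, but the distribution of $\pi$ cannot certify this.

## 4 Relation to Existing Methods

### 4.1 Weighting under Limited Overlap

Heavy-tailed inverse weights are known to slow estimation (Khan and Tamer (2010)), and truncation is a standard remedy (Ionides (2008)). We claim no novelty for the estimator. The difficulty here is that the tail of $H$ is not given and must be deduced from $\pi$ alone. Even when $\pi\ge\delta$, bounding (1) factor by factor gives only $\delta^{-(K+1)}$. D'Amour et al. (2021) show that such strict overlap is very restrictive in high dimension, which is a reason to seek the weakest condition that works.

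### 4.2 Martingale Inequalities

For a constant profile, lemma 1 is a relative of the reverse Hölder inequality for Muckenhoupt weights. See Kazamaki (1994) for martingales and Vasyunin (2004) for sharp constants. Those results assume a uniform bound, whereas the tests (4) and (5) concern the case in which there is none.

The proof of lemma 1 uses the special-function method of Burkholder (1984). The idea of bounding a path functional through a terminal distribution comes from the work of Vallois (1983) and Cox, Hobson, and Obłój (2008) on local time. Our simpler extremal designs resemble the Vallois embedding, the staircase laminates of Faraco (2003), and the protocol for the AND function in Braverman et al. (2013). Exponential integrability plays a similar role for the Beltrami equation (David (1988)). We have not found the tests above, or the recursive construction of lemma 4, in this literature.

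## 5 Examples

### 5.1 Two Tails of a Binary Exposure

Suppose $q_a(v)\asymp\{\log(1/v)\}^{-1/\alpha_a}$ as $v\to0$. That is, $1/\pi(a)$ has a Weibull-type tail of shape $\alpha_a$, with $\alpha_a=\infty$ if it is bounded. Then (4) holds exactly when
$$1/\alpha_0+1/\alpha_1\le2.$$
A light tail on one side therefore compensates for a heavier tail on the other.

If $\operatorname{logit}\pi(1)$ is normal with any variance $\sigma^2>0$, then $\log q_a(v)\sim-\sigma\sqrt{2\log(1/v)}$. The test fails, although all moments of $1/\pi(a)$ are finite.

### 5.2 Exponential Moments

Consider the designs with $E\exp\{\max_a\pi(a)^{-\alpha}\}\le B$, where $\alpha>0$ and $B>\exp(m^\alpha)$. *Their minimax risk tends to zero if and only if $\alpha\ge m-1$.* Two levels require exponential tails, and three require Gaussian tails.

For sufficiency, note that $\Delta(x)\ge(m\min_ax_a)^{m-1}$. By Markov's inequality and (2), the class has the common profile $\rho(v)=\frac13m^{m-1}\{\log(B/v)\}^{-(m-1)/\alpha}$. Theorem 1 applies.

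For necessity, take $\alpha<\alpha'<m-1$ and a uniform variable $U$. If $U>v_0$, let $\pi$ be the uniform vector. Otherwise let $\pi$ be a random permutation of $(d,\dots,d,1-(m-1)d)$, where $d=\{\log(1/U)\}^{-1/\alpha'}$. For small $v_0$ the moment bound holds and (5) fails, so theorem 3 applies.

### 5.3 Strict Positivity with Several Levels

Consider the designs with $\min_a\pi(a)\ge\delta$, where $0<\delta\le1/m$. They have the constant profile $(m\delta)^{m-1}/3$. They also include every design in which $\pi$ is a uniformly random permutation of $(\delta,\dots,\delta,1-(m-1)\delta)$. Theorems 1 and 3 give
$$\tfrac1{62}\,n^{-20m(20m\delta)^{m-1}}\le\mathcal R_n\le71m\,n^{-(m\delta)^{m-1}/6}.$$
For fixed $m$, the exponent is of order $\delta^{m-1}$. If $m\delta$ is held at a constant below $1/20$, it decays exponentially in the number of levels. The paths in this lower bound use all $m$ levels.

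## 6 Extension to Effect Contrasts and Data Fusion

An effect is a difference between the means of two paths. The upper bounds on risk carry over by the triangle inequality. Every lower bound in Appendix B perturbs the outcome only at level $a_{K+1}$ and leaves $Y$ a fair coin at the other levels. The lower bounds on risk therefore hold for the contrast of the constructed path with any path whose last entry is different. This includes the direct effect that changes only the last entry.

The same parameter arises in data fusion (Li and Luedtke (2023)) when $A$ labels $m$ data sources and source $a_k$ supplies the $k$th conditional distribution of a target population. If all sources record all variables and $\pi>0$, the theorems apply as stated.

## 7 Summary and Concluding Remarks

The regression that Zheng and van der Laan (2012) used to avoid the mediator density also governs the worst-case difficulty of path-specific estimation with arbitrarily many mediators. For a binary exposure, (4) is the exact condition on its distribution. For a categorical exposure, (5) is sufficient, and it is exact for exchangeable distributions.

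Two matters are not settled here. For $m\ge3$ we have no necessary and sufficient test for non-exchangeable distributions. Also, the error $\eta$ may accumulate over the $K+1$ fitted regressions, and $\hat\psi_\tau$ is not claimed to be multiply robust or efficient. Theorem 1(iii) identifies the profiles under which an efficient targeted estimator could have bounded asymptotic variance as $K$ grows.

## Appendix A

Write $\xi=\xi(\pi)$, $h=R_K/\xi$ and $p=1/(m-1)$. For $t>0$ define
$$s(t)=E\{1-(t/h)^p\}_+,\qquad M(t)=E\big[\xi\{1-(t/h)^p\}_+\big],\qquad J(t)=\int_t^\infty M(y)\,dy.$$
By Fubini's theorem and the inequality $1-y^p\ge p(1-y)$,
$$J(t)=E\Big[R_K\int_{1\wedge(t/h)}^1(1-y^p)\,dy\Big]\ge\frac p2E\big[R_K(1-t/h)_+^2\big],\tag{7}$$
with equality when $m=2$.

### App1. A differential inequality

**Lemma 2.** *Let $\pi_k$ be a martingale in the open simplex. Let $R_k>0$ be adapted, with $R_k/R_{k-1}=\pi_k(a_k)/\pi_{k-1}(a_k)$. If $R_0\le t$, then*
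$$J(t)/t+M(t)\le s(t).\tag{8}$$

*Proof.* Define
$$\phi(R,x)=\frac{pR}t+\Big\{\frac{t\Delta(x)}R\Big\}^p-(1+p),\qquad B(R,x)=\phi(R,x)\,I\{R>t\xi(x)\}.$$
Put $y=t\xi(x)/R$. Since $\Delta^p=\xi^p(1+p-p\xi)$,
$$\phi=p\xi/y+(1+p-p\xi)y^p-(1+p).\tag{9}$$

For fixed $x$, the function $\phi$ is convex in $R$. It vanishes at $R=t\xi$, where its derivative has the sign of $\xi-1\le0$. Hence $\phi\ge0$ for $R\le t\xi$.

At $R=mtx_a$, the arithmetic–geometric mean inequality and $pm=1+p$ give
$$\phi=pmx_a+\Big(\prod_{b\ne a}mx_b\Big)^p-(1+p)\le pmx_a+pm(1-x_a)-(1+p)=0.$$
By convexity, $\phi\le0$ for $t\xi\le R\le mtx_a$. Choosing $a$ with $x_a\ge1/m$ shows that $B(R,x)\le0$ whenever $R\le t$.

Next fix $a$ and $c>0$. The map $x\mapsto\phi(cx_a,x)$ is concave, since it is an affine function plus a positive multiple of a geometric mean. There are two cases.

- If $c\ge mt$, then $cx_a\ge t\xi(x)$ by (2). So $B(cx_a,x)=\phi(cx_a,x)$.
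- If $c<mt$, the signs found above give $B(cx_a,x)=\min\{\phi(cx_a,x),0\}$.

In both cases $x\mapsto B(cx_a,x)$ is concave.

Now $R_k=c\pi_k(a_k)$ and $R_{k-1}=c\pi_{k-1}(a_k)$ for the same $\mathcal F_{k-1}$-measurable $c$. Also $|B|\le pR/t+2$ by (9). By conditional Jensen, $B(R_k,\pi_k)$ is a supermartingale. Hence $EB(R_K,\pi)\le0$.

Finally, on $\{y=t/h<1\}$ the random variable whose expectation is $J(t)/t+M(t)-s(t)$ equals
$$\frac\xi y\Big(\frac p{1+p}-y+\frac{y^{1+p}}{1+p}\Big)+(\xi-1)(1-y^p)=\frac\phi{1+p},$$
and elsewhere it is zero. This proves (8). ∎

### App2. Proof of the upper bound in lemma 1

Let $N(u)=\int_0^u\rho$ and $D(u)=u-N(u)$. Both are nondecreasing. For any random variable $f\in[0,1]$, the profile condition gives
$$E(\xi f)\ge\int_0^1\{Ef-P(\xi<z)\}_+dz\ge N(Ef).$$
Thus $M(t)\ge N\{s(t)\}$. By (8), $J(t)/t\le D\{s(t)\}$ for $t\ge1$.

Set $F(u)=J\{T(u)\}-T(u)D(u)$. This function is locally absolutely continuous, and $F(1)\le0$. Since $T'(u)=-\{1-\rho(u)\}T(u)/u$, we have almost everywhere
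$$F'(u)=\frac{\{1-\rho(u)\}T(u)}u\,\big[M\{T(u)\}-N(u)\big].$$
If $F(u)>0$, then $D[s\{T(u)\}]>D(u)$. So $s\{T(u)\}>u$, and $F'(u)\ge0$. If $F$ were positive anywhere, it would therefore stay positive up to $u=1$, which is impossible.

Hence $J\{T(u)\}\le T(u)D(u)\le\omega(u)$. By (7),
$$E^{\bar a}\{1-T(u)/h\}_+^2\le2(m-1)\omega(u),\qquad P^{\bar a}\{h>2T(u)\}\le8m\,\omega(u).\tag{10}$$
Using $1\le(1-y)_+^2+2y$ and $R_K/h\le1$, we obtain
$$P^{\bar a}(S)\le2(m-1)\omega(u)+2T(u)P(S)\le2m\,\omega(u).\qquad∎$$

### App3. Proof of the upper bounds in theorems 1 and 3

Write $G=\hat H\wedge\tau$ and $\psi=\Psi(P)$. Since $|\hat\psi_\tau-\psi|\le1$,
$$|\hat\psi_\tau-\psi|\le|P_nG(Y-\psi)|+|P_nG-1|.$$
Let $\ell=\min\{1,|\log(\hat H/H)|\}$ on $\{A=a_{K+1}\}$, and $\ell=0$ elsewhere. Considering $\ell<1$ and $\ell=1$ separately gives $|G-H\wedge\tau|\le2\ell(H\wedge\tau)+\tau\ell^2$. Because $E\{H(Y-\psi)\}=0$ and $EH=1$, it follows that
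$$E|\hat\psi_\tau-\psi|\le2\big\{(2\eta+n^{-1/2})\|H\wedge\tau\|_2+\tau\eta^2+E(H-\tau)_+\big\}.\tag{11}$$

By (2), $H\le mh$. Therefore
$$E(H-\tau)_+\le P^{\bar a}(h>\tau/m),\qquad E(H\wedge\tau)^2\le mE^{\bar a}\{h\wedge(\tau/m)\}.\tag{12}$$
Integrate the tail bound in (10) with the substitution $t=2T(v)$, using $|T'(v)|\le T(v)/v$. For $u\le1/2$ we have $V(u)\ge1/2$, so
$$E^{\bar a}\{h\wedge2T(u)\}\le2+16mV(u)\le18mV(u).\tag{13}$$
With $\tau=2mT(u)$, the right side of (11) is at most $2m\{\sqrt{90}\,r(u)+10\omega(u)\}$. By (3) this is at most $50m\,r(u)$. This proves part (i) of theorem 1, and $\eta=0$ gives the upper bound in (ii).

By (3) we also get the upper bound in (6), for every $\nu$. By (2), condition (5) is equivalent to $\omega(u)\to0$, so (5) is sufficient.

For part (iii), assume $V(0)<\infty$. Letting $u\to0$ in (13) gives $E^{\bar a}h\le18mV(0)$. (If $T$ is bounded, (10) shows that $h\le2\sup T$ almost surely.)

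The summands of $D^*$ are martingale differences under $P$, for the filtration enlarged by $A$. The $k$th has second moment $E^{\bar a}\{H_k(\bar Q_k-\bar Q_{k-1})^2\}$. Under $P^{\bar a}$, $\bar Q_k$ is a martingale in $[0,1]$ and $H_k$ is predictable. Stopping at the first $k$ with $H_{k+1}>t$ gives
$$E^{\bar a}\sum_kI(H_k>t)(\bar Q_k-\bar Q_{k-1})^2\le\tfrac14P^{\bar a}(\max_kH_k>t).$$
Integrating over $t$ yields $\operatorname{var}D^*\le\frac14+\frac14E^{\bar a}\max_kH_k$.

For each $a$, the process $X_k=R_k/\pi_k(a)$ is a martingale given $A=a$. The Cauchy–Schwarz and Doob inequalities give
$$E^{\bar a}\max_kX_k=E\{I(A=a)X_K\max_kX_k\}\le2E\{I(A=a)X_K^2\}\le2mE^{\bar a}h.$$
Summing over $a$, we get $\operatorname{var}D^*\le\frac14+9m^3V(0)\le10m^3V(0)$. ∎

### App4. Proof of sufficiency in theorem 2

By (11) and (12), it is enough to show that $P^{\bar a}(h>z)\to0$ as $z\to\infty$, uniformly over $\mathcal D(\nu)$ and paths. Suppose $P^{\bar a}(h>z)\ge\sigma>0$. We bound $z$ in terms of $\nu$ and $\sigma$. The idea is to rebalance the two exposure groups separately at each scale.

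Let $L$ range over powers of two, and put $\gamma_L=\{q_0(e^{-3L})q_1(e^{-3L})\}^{1/2}$. The part of (4) between $e^{-6L}$ and $e^{-3L}$ is at most $3L\gamma_L$. Hence $\sum_LL\gamma_L=\infty$. Call $L$ *admissible* if
$$L\ge16,\qquad 32L^2e^{-L}\le\sigma,\qquad\gamma_L\ge L^{-2},\qquad2L^2e^{2L}\le z.$$

Fix an admissible $L$. Define $d\tilde P=\lambda_A\,dP$, where $E\lambda_A=1$ and $\lambda_1/\lambda_0=\{q_0(e^{-3L})/q_1(e^{-3L})\}^{1/2}$. This ratio lies between $\gamma_L$ and $1/\gamma_L$. So both $\lambda_a$ lie in $[L^{-2},L^2]$.

Put $\Lambda_k=E(\lambda_A\mid\mathcal F_k)$. The exposure probabilities under $\tilde P$ are $\tilde\pi_k(a)=\lambda_a\pi_k(a)/\Lambda_k$. The density of the original $P^{\bar a}$ with respect to $\tilde P$ is $\tilde R_k=R_k/\Lambda_k$. These satisfy the hypotheses of lemma 2 for $t\ge L^2$. Since $\tilde h=\frac12\max_aR_K/\{\lambda_a\pi(a)\}$, we also have $L^{-2}h\le\tilde h\le L^2h$.

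Let $t\in[e^L,e^{2L}]$. On $\{h>z\}$ we have $\tilde h>2t$, so $\tilde J(t)\ge\sigma/8$ by (7). By (8), $\tilde s(t)\ge\sigma/(8t)$.

Whenever $\pi(a)\ge q_a(e^{-3L})$ for both $a$,
$$\tilde\xi\ge\min\{\tilde\pi(1)/\tilde\pi(0),\ \tilde\pi(0)/\tilde\pi(1)\}\ge\gamma_L.$$
The complementary event has $\tilde P$-probability at most $2L^2e^{-3L}\le\sigma/(16t)$. Hence $\tilde M(t)\ge\sigma\gamma_L/(16t)$.

Integrate over $t$, and use the equality in (7) together with $L^2\le e^{L/2}$:
$$\frac{\sigma L\gamma_L}{16}\le\tilde J(e^L)-\tilde J(e^{2L})\le E^{\bar a}\big[I(\tilde h>e^L)\min(1,e^{2L}/\tilde h)\big]\le E^{\bar a}\big[I(h>e^{L/2})\min(1,e^{3L}/h)\big].$$
For fixed $h$, at most three values of $L$ satisfy $e^{L/2}<h\le e^{3L}$. The terms with $e^{3L}<h$ sum to at most 2. So the sum of $L\gamma_L$ over admissible $L$ is at most $80/\sigma$.

The values $L\ge16$ with $\gamma_L<L^{-2}$ contribute at most 1 to $\sum_LL\gamma_L$. The first two admissibility conditions exclude only finitely many $L$. Since the series diverges, the last condition bounds $z$ in terms of $\nu$ and $\sigma$. ∎

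## Appendix B

### App5. Two tools

**Lemma 3.** *Fix a design and a path. Let $b\in[0,1]$ be $\mathcal F_K$-measurable, with $E\{I(A=a_{K+1})b^2\}\le1/n$. Then every estimator has risk at least $E^{\bar a}b/31$ for some $P_Y$.*

*Proof.* Let $Y$ be Bernoulli, with mean $1/2\pm b/4$ when $A=a_{K+1}$ and mean $1/2$ otherwise. The two values of $\Psi$ differ by $E^{\bar a}b/2$. The Kullback–Leibler divergence between the two samples is at most $\frac43nE\{I(A=a_{K+1})b^2\}\le\frac43$.

Any two laws satisfy $\int\min(dP,dP')\ge\frac12e^{-KL(P,P')}$ (Tsybakov (2009), lemma 2.6). So the larger of the two risks is at least $\frac18e^{-4/3}E^{\bar a}b\ge E^{\bar a}b/31$. ∎

A *scheme* is a finite rooted tree whose nodes carry positive vectors indexed by exposure levels. The root carries $\mathbf 1=(1,\dots,1)$. Each internal node is the sum of its children and is labelled by a level.

A scheme defines a design. Let $W$ be constant and $A$ uniform. Given $A=a$, a walk starts at the root and moves from $w$ to a child $w'$ with probability $w'_a/w_a$. It therefore reaches $w$ with probability $w_a$. At a leaf $w$, the vector $\pi$ is proportional to $w$.

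To record the walk as mediators, take $a_k=k\bmod m$. At time $k$ the walk moves if its node has label $a_k$, and otherwise waits. Let $Z_k$ be its position, and let $K$ be $m$ times the depth. Under $P^{\bar a}$, the walk leaves a node labelled $a$ with the probabilities $w'_a/w_a$. We call this the *labelled walk*.

### App6. Proof of the lower bounds in lemma 1 and theorem 1

Take a partition $1=u_0>\dots>u_N=u$. Put $d_i=u_{i-1}-u_i$ and $\rho_i=\rho(u_{i-1})$. Let $y^{i,a}$ have entry $\rho_i$ at level $a$ and entry $(m-\rho_i)/(m-1)$ elsewhere. Then $\sum_ay^{i,a}=m\mathbf 1$ and $\xi(y^{i,a}/m)=\rho_i$.

Stage $i$ starts at $u_{i-1}\mathbf 1$. For each $a$ in turn, split off the leaf $d_iy^{i,a}/m$ at a node labelled $a$. The stage ends at $u_i\mathbf 1$. The final node $u\mathbf 1$ is a leaf $S$, with $P(S)=u$ and $\xi=1$. This design belongs to $\mathcal D_\rho$, because
$$P\{\xi<\rho(v)\}\le\sum_{i:\,u_{i-1}<v}d_i\le v.$$

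At each of the $m$ nodes of stage $i$, the labelled walk exits with probability between $\rho_id_i/(mu_{i-1})$ and $\rho_id_i/(mu_i)$. As the mesh tends to zero, it therefore reaches these nodes with probability $\omega(u_i)+o(1)$, uniformly in $i$. In particular $P^{\bar a}(S)\to\omega(u)$, which completes lemma 1.

We next find $b\in[0,1]$ such that, for a fine enough partition,
$$E\{I(A=a_{K+1})b^2\}\le u,\qquad E^{\bar a}b\ge r(u)/(2m).\tag{14}$$
Let $V_1=\int_u^1\rho T^2$. Integrating $(vT^2)'=(2\rho-1)T^2$ gives $r(u)^2\le2uV_1+\omega(u)^2$.

If $\omega(u)^2\ge uV_1$, then $\omega(u)\ge r(u)/\sqrt3$, and $b=I_S$ satisfies (14).

Otherwise, let $b=(u/V_1)^{1/2}T(u_i)$ on the leaf split off in stage $i$ with label $a_{K+1}$, and let $b=0$ elsewhere. Then $b\le\omega(u)/\sqrt{uV_1}<1$. As the mesh tends to zero,
$$E\{I(A=a_{K+1})b^2\}\to\frac u{m^2},\qquad E^{\bar a}b\to\frac{\sqrt{uV_1}}m\ge\frac{r(u)}{\sqrt3\,m}.$$
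This proves (14). Lemma 3 with $u=1/n$ now gives theorem 1(ii).

For (iii), let $Y$ be an independent fair coin. By Cauchy–Schwarz and (14),
$$\operatorname{var}D^*=\tfrac14EH^2\ge\frac{(E^{\bar a}b)^2}{4u}\ge\frac{V(u)}{16m^2}.$$
Let $u\to0$. ∎

### App7. Proof of necessity in theorem 2

Suppose (4) fails. Let $W$ be constant, let $U$ be uniform on $(0,1)$, and let $P(A=1\mid U)=q_1(U)$. Then $P(A=0\mid U)=q_0(1-U)$ almost surely. For $i,j\ge1$ put
$$S_{ij}=\{U\le2^{-i}\}\cup\{U>1-2^{-j}\},\qquad\kappa=1-\max_aq_a(1/2)>0.$$
We have $P(S_{i+1,j},A=1)\ge\kappa2^{-j}$ and $P(S_{ij}\setminus S_{i+1,j},A=1)\le q_1(2^{-i})2^{-i}$. The symmetric bounds hold for $A=0$. Since $1/(1+y)\ge e^{-y}$,
$$\begin{aligned}P(S_{i+1,j}\mid S_{ij},A=1)&\ge\exp\{-q_1(2^{-i})2^{j-i}/\kappa\},\\P(S_{i,j+1}\mid S_{ij},A=0)&\ge\exp\{-q_0(2^{-j})2^{i-j}/\kappa\}.\end{aligned}\tag{15}$$

We increase $i$ and $j$ so as to balance these two exponents. Define
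$$c_0(a)=1,\qquad c_k(a)=\max\{c_{k-1}(a)/2,\ q_a(2^{-k/4})\},\qquad d_k=\tfrac12\log_2\frac{c_k(0)}{c_k(1)}.$$
Each ratio $c_k(a)/c_{k-1}(a)$ lies in $[1/2,1]$. Hence $d_0=0$ and $|d_k-d_{k-1}|\le1/2$.

Start at $(i_0,j_0)=(1,1)$. If $j_k-i_k\le d_k$, increase $j$ by one and set $a_{k+1}=0$. Otherwise increase $i$ by one and set $a_{k+1}=1$. By induction, $|j_k-i_k-d_k|\le3/2$. Since $i_k+j_k=k+2$ and $|d_k|\le k/2$, both indices are at least $k/4$.

The exponent in (15) at step $k+1$ is therefore at most $2^{3/2}\sqrt{c_k(0)c_k(1)}/\kappa$ in absolute value. Moreover $c_k(a)\le\max\{2^{-k/2},q_a(2^{-k/8})\}$, so
$$\sum_k\sqrt{c_k(0)c_k(1)}\le\sum_k\Big\{2^{-k/4}+\sqrt{q_0(2^{-k/8})q_1(2^{-k/8})}\Big\}<\infty.$$

Take $N=\lceil4\log_2(2n)\rceil$. Let $Z_k$ be the indicator of $S_{i_kj_k}$ for $k\le N$, and let $Z_{N+1}=U$. Complete the path arbitrarily. Then $\pi\sim\nu$ and $K=N+1\le4\log_2n+6$.

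The event $S=S_{i_Nj_N}$ has $P(S)\le2^{1-N/4}\le1/n$. Its probability under $P^{\bar a}$ is a product of the conditional probabilities in (15). This product is at least a positive constant depending only on $\nu$. Apply lemma 3 with $b=I_S$. ∎

### App8. Proof of the lower bound in theorem 3

The leaves in App6 have only one small exposure probability. The next lemma exploits all the small probabilities at once. When the labelled walk takes an unlikely exit at one level, a scheme on the remaining levels brings it back. To fail, it must be unlucky at every level of the recursion.

For $x_1\ge\dots\ge x_j>0$, write $\bar x_j$ for their mean and $\Delta_j=\prod_{i\le j}(x_i/\bar x_j)$.

**Lemma 4.** *There is a scheme on $j$ levels, with leaves marked success or failure, such that:*

*(a) the success leaves are multiples of $\mathbf 1$ and sum to $\frac12\mathbf 1$;*

*(b) each failure leaf is a multiple of a permutation of $(x_1,\dots,x_j)$;*

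*(c) the labelled walk fails with probability at most $\min\{1/2,\ 20^{j-1}\Delta_j\}$.*

*Its size is bounded in terms of $j$ and a lower bound on $x_j/x_1$, and it can be chosen measurably in $x$.*

*Proof.* The vector $\mathbf 1$ is a positive combination of the permutations of $x$. So one may split it into a success leaf $\frac12\mathbf 1$ and failure leaves. This scheme fails with probability $1/2$. It proves the lemma whenever $20^{j-1}\Delta_j\ge1/2$, and in particular for $j=1$.

Otherwise we use induction on $j$. Put $\theta=x_j/\bar x_{j-1}$. Since $\bar x_j\le\bar x_{j-1}$ and $x_1\ge\bar x_j$,
$$\Delta_j\ge\theta^{j-1},\qquad\Delta_j\ge\theta\Delta_{j-1}.$$
The first inequality gives $\theta\le1/20$. Let $F=20^{j-2}\Delta_{j-1}$. Write $z_a(y)$ for the vector with entry $y$ at level $a$ and entry 1 elsewhere.

*Step 1: a tree rooted at $z_a(2\theta)$.* Take the scheme for $(x_1,\dots,x_{j-1})$ on the levels other than $a$. If a leaf has mean entry $\bar w$, give it the entry $3\theta\bar w$ at level $a$ if it is a success, and $\theta\bar w$ if it is a failure. Extend to internal nodes by summation.

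By (a), the root becomes $z_a(2\theta)$. The failure leaves now satisfy (b) for $j$ levels. The labelled walk is unchanged, because no node has label $a$.

The former success leaves are multiples of $z_a(3\theta)$. Label each of them $a$, and split it according to
$$z_a(3\theta)=\gamma\mathbf 1+(1-\gamma)z_a(2\theta),\qquad\gamma=\frac\theta{1-2\theta}\le\frac1{18}.$$
Mark the first child a success. The labelled walk chooses it with probability $\gamma/(3\theta)\ge1/3$. At the second child, attach a scaled copy of the same construction. Continue for $N$ rounds, where $N\ge1$ is the least integer with $(2/3)^N\le F/2$.

After the last round, split the remaining multiples of $z_a(2\theta)$ into failure leaves. This is possible because $z_a(2\theta)$ lies between $z_a(\theta)$ and $\mathbf 1$, and both are positive combinations of permutations of $x$.

In the resulting tree, the labelled walk fails with probability at most
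$$F\sum_{i\ge0}(2/3)^i+(2/3)^N\le7F/2.$$
The success leaves sum to $\kappa\mathbf 1$, where $\kappa\le\frac\gamma2\sum_{i\ge0}2^{-i}\le1/18$. The number $\kappa$ does not depend on $a$.

*Step 2: assembling the scheme.* Put $t=1/\{2(j-1+2\theta-j\kappa)\}$. Since $j-1-j\kappa\ge4j/9$, we have $jt\le9/8$.

Start from $\mathbf 1$. For each $a$ in turn, split off $tz_a(2\theta)$ at a node labelled $a$, and attach the tree of step 1, scaled by $t$. The remainder is
$$\{1-t(j-1+2\theta)\}\mathbf 1=(1/2-jt\kappa)\mathbf 1.$$
Its entries are at least $7/16$. Mark it a success. Then (a) and (b) hold.

The labelled walk enters one of the $j$ attached trees with probability at most $jt\cdot2\theta\cdot16/7\le36\theta/7$. So it fails with probability at most $18\theta F\le20^{j-1}\Delta_j$. This proves (c).

The construction is given by explicit Borel formulas, and $F\ge(x_j/x_1)^j$ bounds $N$. This gives the last assertion. ∎

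Now let $\nu$ be exchangeable, and let $\rho$ be the quantile function of $\xi(X)$ for $X\sim\nu$. Choose a uniform $U$ with $\xi(X)=\rho(U)$, where $U$ is a function of $\xi(X)$ and independent randomization. Put $N=\lceil\log_2n\rceil$. Let $\nu_i$ be the law of $X$ given $2^{-i-1}<U\le2^{-i}$, for $0\le i<N$. Let $\nu_N$ be its law given $U\le2^{-N}$. All these laws are exchangeable.

Take $A$ uniform, and generate the mediators in stages $i=0,\dots,N-1$. In stage $i$, first record $X_i\sim\nu_i$ and a uniform permutation of the levels, independently of each other, of $A$ and of the past. Then run the scheme of lemma 4 for the sorted entries of $X_i$, with its levels permuted accordingly.

After a failure, all later mediators are constant. After a success, the exposure probabilities are uniform again and the next stage begins. Since $\min_aX_i(a)\ge\rho(2^{-N})/m$, a fixed finite number of mediators suffices.

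Let $S$ be the event that all $N$ stages succeed. On $S$, draw one last mediator $x$ with law $mx_a\,\nu_N(dx)$ given $A=a$. This is a probability law by exchangeability, and it makes $\pi=x$.

By (a), failure at stage $i$ has probability $2^{-i-1}$, and $P(S)=2^{-N}\le1/n$. Given failure at stage $i$, the vector $\pi$ is a uniform permutation of $X_i$, and so has law $\nu_i$. Given $S$, it has law $\nu_N$. Hence $\pi\sim\nu$ exactly.

By (c) and (2), under $P^{\bar a}$ stage $i$ fails with probability $f_i\le\min\{1/2,\ 3\cdot20^{m-1}\rho(2^{-i})\}$. We have $1-f\ge4^{-f}$ for $0\le f\le1/2$. By monotonicity,
$$\log2\sum_{i=1}^{N-1}\rho(2^{-i})\le\int_{1/n}^1\rho(v)\frac{dv}v.$$
Therefore
$$P^{\bar a}(S)\ge\tfrac12\,\omega(1/n)^{6\cdot20^{m-1}}\ge\tfrac12\,\omega(1/n)^{20^m}.$$
Lemma 3 with $b=I_S$ gives the lower bound in (6). If (5) fails, $\omega$ is bounded away from zero by (2), and so is the risk. ∎

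## References

Avin, C., I. Shpitser, and J. Pearl (2005): "Identifiability of path-specific effects," in *Proceedings of IJCAI*, 357–363.

Braverman, M., A. Garg, D. Pankratov, and O. Weinstein (2013): "From information to exact communication," in *Proceedings of STOC*, 151–160.

Burkholder, D. (1984): "Boundary value problems and sharp inequalities for martingale transforms," *Annals of Probability*, 12, 647–702.

Chatton, A., G. Lefebvre, M. Schnitzer, and D. Talbot (2026): "The positivity assumption in causal mediation analyses? Checked!" arXiv:2607.25072.

Cox, A., D. Hobson, and J. Obłój (2008): "Pathwise inequalities for local time: applications to Skorokhod embeddings and optimal stopping," *Annals of Applied Probability*, 18, 1870–1896.

D'Amour, A., P. Ding, A. Feller, L. Lei, and J. Sekhon (2021): "Overlap in observational studies with high-dimensional covariates," *Journal of Econometrics*, 221, 644–654.

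David, G. (1988): "Solutions de l'équation de Beltrami avec $\|\mu\|_\infty=1$," *Annales Academiae Scientiarum Fennicae, Series A I*, 13, 25–70.

Faraco, D. (2003): "Milton's conjecture on the regularity of solutions to isotropic equations," *Annales de l'Institut Henri Poincaré C*, 20, 889–909.

Ionides, E. (2008): "Truncated importance sampling," *Journal of Computational and Graphical Statistics*, 17, 295–311.

Kazamaki, N. (1994): *Continuous Exponential Martingales and BMO*, Springer.

Khan, S. and E. Tamer (2010): "Irregular identification, support conditions, and inverse weight estimation," *Econometrica*, 78, 2021–2042.

Li, S. and A. Luedtke (2023): "Efficient estimation under data fusion," *Biometrika*, 110, 1041–1054.

Ou, X., X. He, and R. Nabi (2026): "Inference for causal path-specific effects in longitudinal studies with repeated treatments and multiple mediators," arXiv:2610.34349.

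Pearl, J. (2001): "Direct and indirect effects," in *Proceedings of UAI*, 411–420.

Robins, J. and S. Greenland (1992): "Identifiability and exchangeability for direct and indirect effects," *Epidemiology*, 3, 143–155.

Tchetgen Tchetgen, E. and I. Shpitser (2012): "Semiparametric theory for causal mediation analysis: efficiency bounds, multiple robustness and sensitivity analysis," *Annals of Statistics*, 40, 1816–1845.

Tsybakov, A. (2009): *Introduction to Nonparametric Estimation*, Springer.

Vallois, P. (1983): "Le problème de Skorokhod sur $\mathbb R$: une approche avec le temps local," in *Séminaire de Probabilités XVII*, Springer, 227–239.

Vansteelandt, S., M. Linder, S. Vandenberghe, J. Steen, and J. Madsen (2019): "Mediation analysis of time-to-event endpoints accounting for repeatedly measured mediators subject to time-varying confounding," *Statistics in Medicine*, 38, 4828–4840.

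Vasyunin, V. (2004): "The sharp constant in the reverse Hölder inequality for Muckenhoupt weights," *St. Petersburg Mathematical Journal*, 15, 49–79.

Zheng, W. and M. van der Laan (2012): "Targeted maximum likelihood estimation of natural direct effects," *The International Journal of Biostatistics*, 8(1), Article 3.

Zheng, W. and M. van der Laan (2017): "Longitudinal mediation analysis with time-varying mediators and exposures, with application to survival outcomes," *Journal of Causal Inference*, 5(2).

Zhou, X. (2022): "Semiparametric estimation for causal mediation analysis with multiple causally ordered mediators," *Journal of the Royal Statistical Society, Series B*, 84, 794–821.
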